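Claude

*Autonomous unpublished manuscript*

Classification: Statistics

# The Exact Domain of Nonparametric Regression to the Mean under Small Errors

## ABSTRACT

A true value is measured once, with a small additive error whose variance is known and whose distribution is not. For smooth populations, the best predictor of the true value is approximated pointwise by a shift along the gradient of the log density of the measurements. Among all population distributions, in any dimension, we determine those for which this shift attains the full possible reduction in risk as the error variance tends to zero. The necessary and sufficient condition is slow variation of the Fisher information of the normally smoothed population. Among error densities with finite fourth moment and weighted Fisher information, efficiency for one density with no normal projection implies efficiency for all. When the condition holds, local sample means are efficient, given enough data, under a sharp tail condition on the errors. When it fails, no procedure, whatever its sample size, is efficient for unknown errors in a way that withstands perturbations of the population of the size of the error. For gamma populations the threshold is shape 2.

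## Introduction

Regression to the mean (1) is the discrepancy between a contaminated measurement and the best prediction of the underlying value. Under normal errors it equals the error variance times the score of the observed density. This identity is known as Tweedie's formula, or as regression to the mode (2–4). Müller, Abramson and Azari (5) showed that it remains approximately true for small errors of unknown shape, at points where the population density is smooth and positive. They implemented it with local sample means.

A pointwise expansion does not show that the prediction problem has been solved. The attainable reduction in risk is itself small, and most of it may come from a shrinking neighborhood of a boundary or a singularity. We ask for exactly which populations the shape of the errors can be ignored, and whether another method could succeed where that of (5) fails.

Small-error expansions that involve only the error variance are known for other functionals (6,7) and for distributional denoising (8). They give sufficient smoothness conditions. Wu and Verdú (9) study the leading term of the small-error risk for general populations. For populations with a density, the improvement over the raw measurement is typically of smaller order than this term. Other recent work treats approximately normal errors (10), known non-normal errors (11), or uses the individual replicates (12). We know of no earlier necessary and sufficient condition.

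We give such a condition, assuming no density, smoothness or moments for the population. Sufficiency uses differentiability in quadratic mean (13), in a form that allows the infinite information of "almost smooth" densities (14). Necessity combines Wiener's Tauberian theorem with the device of peaks from the theory of regular variation (15).

## The Prediction Problem

Let $X$ have an arbitrary distribution $G$ on $\Re^p$, and let
$$\tilde X=X+\sigma\varepsilon ,$$
where $\varepsilon$ is independent of $X$ and standardized, that is, $E\varepsilon=0$ and $\mathrm{cov}(\varepsilon)=I$. The scale $\sigma$ is known, and limits are taken as $\sigma\to0$. The best predictor of $X$ is $r^*(y)=y-\sigma E(\varepsilon|\tilde X=y)$. The approximation in (5) is
$$r_0(y)=y+\sigma^2\,\nabla f_{\tilde X}(y)/f_{\tilde X}(y).\tag{1}$$

The efficiency of a predictor $\hat r$, possibly computed from an independent sample of measurements, is the fraction of the attainable reduction in risk that it achieves:
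$$\mathrm{eff}(\hat r)=\frac{E|\tilde X-X|^2-E|\hat r(\tilde X)-X|^2}{E|\tilde X-X|^2-E|r^*(\tilde X)-X|^2}
=1-\frac{E|\hat r(\tilde X)-r^*(\tilde X)|^2}{E|\tilde X-r^*(\tilde X)|^2}.\tag{2}$$
We call $\hat r$ *efficient* if $\mathrm{eff}(\hat r)\to1$. Two assumptions on standardized errors are used.

**(A1)** $x^4P(|\varepsilon|>x)\to0$ as $x\to\infty$.

**(A2)** $E|\varepsilon|^4<\infty$, and $\varepsilon$ has a density $\psi$ with $\int(1+|z|^2)|\nabla\sqrt{\psi}(z)|^2dz<\infty$.

Assumption (A1) allows discrete errors. The stronger (A2) covers normal, Laplace and logistic errors, and Student errors with more than four degrees of freedom. Two errors *differ in every direction* if there is no line through the origin on which their characteristic functions agree near the origin. When one error is normal, this means that no projection of the other is normal.

A *procedure* specifies, for each $\sigma$, a sample size and a map from the sample to a predictor. It may depend on $G$ but not on the error distribution. A procedure tailored to one exact $G$ could try to recover the error distribution by deconvolution. As in the theory of superefficiency, we exclude this by perturbing $G$. A procedure is *regularly efficient* at $G$, for a family of errors, if it is efficient for each error in the family whenever the true values are
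$$X+\sigma\varepsilon' .\tag{3}$$
Here $\varepsilon'$ is any independent vector with mean zero and finite variance, including $\varepsilon'=0$. Its distribution is unknown to the procedure.

## The Nonparametric Case

Let $Z$ be standard normal and let $f_t$ be the density of $X+\sqrt tZ$. The Fisher information
$$J(t)=\int|\nabla f_t|^2/f_t$$
is finite and decreasing for every $G$. It is *slowly varying* if $J(ct)/J(t)\to1$ as $t\to0$, for every $c>0$. This holds if $G$ has finite Fisher information, and also when the information diverges slowly.

If $G$ has a density $f$, let $\nu$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt f$. Put
$$L(R)=\int_{|\xi|\le R}|\xi|^2\,\nu(d\xi).$$

**Theorem 1.** For any distribution $G$ on $\Re^p$, the following are equivalent.

(a) $J$ is slowly varying at zero.

(b) $G$ has a density and $L$ is slowly varying at infinity.

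(c) The predictor in Eq. 1 is efficient for every error satisfying (A2).

(d) It is efficient for one error that satisfies (A2) and has no normal projection.

(e) Some procedure is regularly efficient at $G$ for all errors satisfying (A1).

(f) Some procedure is regularly efficient at $G$ for one pair of errors that differ in every direction, the first satisfying (A2) and the second (A1).

When these hold, every error satisfying (A1) gives the same reduction in risk,
$$E|\tilde X-r^*(\tilde X)|^2\sim\sigma^4J(\sigma^2)\sim4\sigma^4L(1/\sigma).\tag{4}$$

For $p=1$, condition (b) says that $\nu$ is in the domain of attraction of the normal law (16). By (f), the class of solvable problems does not grow if any finite number of error moments are known to be those of a normal distribution. The condition on the errors is also exact.

**Theorem 2.** Let $G$ have bounded support and finite Fisher information, and let $\varepsilon$ be any standardized error. A procedure that is regularly efficient at $G$ for both $Z$ and $\varepsilon$ exists if and only if $\varepsilon$ satisfies (A1).

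Leaving aside data and perturbations, one may also ask when the best predictor itself is asymptotically free of the error shape. Exactly one further type of population then appears. Call $G$ *clustered* if, under normal errors,
$$E\{|X-r^*(\tilde X)|^2\,|\tilde X-r^*(\tilde X)|^2\}=o\big(\sigma^2E|\tilde X-r^*(\tilde X)|^2\big).\tag{5}$$
In words, wherever regression occurs, it recovers the true value almost exactly. Distributions with finite support are examples.

A *Gram–Charlier error* has density $(1+h)\varphi$. Here $\varphi$ is the standard normal density, $h$ is a finite linear combination of Hermite polynomials of degree at least three, and $\inf(1+h)>0$.

**Theorem 3.** There are nonrandom predictors, depending only on $G$ and $\sigma$, that are efficient for all Gram–Charlier errors if and only if $J$ is slowly varying or $G$ is clustered. In the second case $tJ(t)$ is slowly varying, so the two cases are disjoint.

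## Local Sample Means

Given measurements $\tilde X_1,\dots,\tilde X_n$, let $S_y=\prod_j[y_j-\gamma,y_j+\gamma]$. The estimator of (5) is
$$\hat r(y)=y+3\sigma^2\hat\mu(y),\qquad
\hat\mu(y)=\frac{\sum_i(\tilde X_i-y)1_{S_y}(\tilde X_i)}{\gamma^2\sum_i1_{S_y}(\tilde X_i)},\tag{6}$$
with $\hat\mu(y)=0$ for an empty window. We assume the following.

**(A3)** $\sigma\le\gamma\to0$, and $P(|X|>R)+R^p/(n\gamma^p)=o(\gamma^2J(\sigma^2))$ for some $R=R(\sigma)\ge1$.

For every $G$, the second requirement holds if $n$ grows fast enough. For bounded $X$ it reduces to $n\gamma^{p+2}J(\sigma^2)\to\infty$.

**Theorem 4.** If $J$ is slowly varying, then under (A1) and (A3), and under any perturbation as in Eq. 3,
$$\mathrm{eff}(\hat r)=J(\gamma^2)/J(\sigma^2)+o(1).\tag{7}$$

Thus local sample means with $\gamma=\sigma$ and enough data solve the problem in the sense of (e) whenever any procedure does. If $G$ has finite Fisher information, every window satisfying (A3) is efficient.

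## Application to Gamma Populations

Let $f(x)\propto x^{a-1}\exp(-x)$ for $x>0$. This density is smooth and positive at each interior point, so a pointwise expansion does not distinguish between values of $a$. The density of $\nu$ is proportional to $(1+4\xi^2)^{-(a+1)/2}$, a rescaled Student density with $a$ degrees of freedom. Hence (b) holds exactly when $a\ge2$.

At $a=2$ the Fisher information is infinite, and the reduction in risk is asymptotic to $\sigma^4\log(1/\sigma)$. The efficiency in Eq. 7 is $\log\gamma/\log\sigma+o(1)$.

For $a<2$, which includes the exponential distribution, Eq. 1 is inefficient for every non-normal error satisfying (A2). The Appendix proves more in this case. For each $c>0$ there are two models as in Eq. 3, one with normal and one with three-point errors, in which no procedure has efficiency at least $c$ in both when $\sigma$ is small.

## Concluding Remarks

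The small-error problem posed in (5) has a regularly efficient solution on a class of populations described by one scalar function, and local sample means are efficient throughout that class. The impossibility statements concern single measurements with known variance. Replicates carry further information about the errors, and procedures using that information are not covered.

Two questions remain open. One is the largest efficiency that can be guaranteed for a general population outside the class. The other is how far the clustered case of Theorem 3 extends beyond Gram–Charlier errors.

## Appendix: Proofs

### Preliminaries

Write $\|\cdot\|$ for the norm of $L^2(\Re^p)$, and put $u_t=\sqrt{f_t}$. Then $J(t)=4\|\nabla u_t\|^2$, and
$$\Gamma(t):=tJ(t)=E|E(Z|X+\sqrt tZ)|^2\le p.$$
For $u\ge0$ and a random vector $\zeta$,
$$\|u(\cdot-a)-u\|\le|a|\,\|\nabla u\|,\qquad
\|\{Eu(\cdot-\zeta)^2\}^{1/2}-u\|^2\le E\|u(\cdot-\zeta)-u\|^2.\tag{A.1}$$
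With $He_\alpha$ the Hermite polynomials, let
$$m_\alpha=(-\sqrt t)^{|\alpha|}D^\alpha f_t/f_t=E\{He_\alpha(Z)\,|\,X+\sqrt tZ=\cdot\}.$$
All moments of $m_\alpha$ under $f_t$ are bounded uniformly in $t$. This justifies the integrations by parts and differentiations in $t$ below.

Put $\rho=\nabla\log f_t$ and $H=\nabla\rho$. The heat equation gives the standard identities (17)
$$J'=-\int|H|^2f_t,\qquad J''=\int(|\nabla H|^2-2\,\mathrm{tr}H^3)f_t.\tag{A.2}$$
Integration by parts gives $\int\rho_j^4f_t=-3\int\rho_j^2H_{jj}f_t=\frac32\int\rho_j^2D_j^2f_t$. Hence
$$\int\rho_j^4f_t\le9\int H_{jj}^2f_t,\qquad \int\rho_j^4f_t\le\tfrac94\int(D_j^2f_t)^2/f_t.\tag{A.3}$$

Call $t$ a *peak* if $s^{1/2}\Gamma(s)\le t^{1/2}\Gamma(t)$ for all $s<t$. Since $s^{1/2}\Gamma(s)\to0$ as $s\to0$, maximizing over $(0,t]$ shows that
$$\text{if $t$ is not a peak, some peak $t_0<t$ has }\ t_0\Gamma'(t_0)=-\Gamma(t_0)/2.\tag{A.4}$$
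Replacing $X$ by $X/\sqrt t$ lets us take $t=1$ when convenient.

**Lemma A.1.** For $\alpha\ne0$ and $q\ge2$, $\int|m_\alpha|^qf_t\le C_{\alpha,q}\Gamma(t/2)$.

*Proof.* Take $t=1$. Let $\varphi_*$ be the $\mathcal N(0,I/2)$ density, and write $(-1)^{|\alpha|}D^\alpha\varphi_*=g\varphi_*$. The polynomial $g$ satisfies $\int g\varphi_*=0$. Put $d(y,z)=u_{1/2}(y-z)/u_1(y)-1$. Then $\int(1+d)^2\varphi_*dz=1$, so $\int d^2\varphi_*dz\le2$, and
$$m_\alpha=\int g\,(2d+d^2)\varphi_*\,dz.$$
The Cauchy–Schwarz and Jensen inequalities give $|m_\alpha|^q\le C\int(1+|g|^q)d^2\varphi_*dz$. By Eq. A.1,
$$\int d^2f_1\,dy=\|u_{1/2}(\cdot-z)-u_1\|^2\le C(1+|z|^2)J(1/2).$$
Integrating in $z$ proves the bound. ∎

**Lemma A.2.** Under (A2), for each $\lambda>0$ and all peaks $t$,
$$E|E(\varepsilon|X+\lambda\sqrt t\varepsilon)|^2\le C_{\psi,\lambda}\Gamma(t).$$

*Proof.* Take $t=1$, so that $J(s)\le s^{-3/2}J(1)$ for $s\le1$. Let $k$ be a density with finite second moment and finite Fisher information $I_k$, and put $h_s=f_s*k$. Then $\partial_sh_s=\frac12\sum_jD_jf_s*D_jk$. Thus $2\partial_sh_s/h_s$ is a conditional expectation of the inner product of two independent scores, and
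$$\|\partial_s\sqrt{h_s}\|\le\tfrac14\{J(s)I_k\}^{1/2}.$$
Integrating over $0<s<1$ and using Eq. A.1 gives $\|\sqrt{G*k}-u_1\|^2\le C_kJ(1)$.

Apply this to the dilations by $\lambda$ of the three densities $\psi$ and $(z_j\pm1)^2\psi/2$. With $Y=X+\lambda\varepsilon$, put
$$A_\pm^2=E\{(\varepsilon_j\pm1)^2/2\,|\,Y\},\qquad S=\max|A_\pm-1|.$$
We obtain $ES^2\le CJ(1)$.

Let $b=E(\varepsilon_j|Y)$. If $S\le1$, the identity $2b=A_+^2-A_-^2$ gives $|b|\le2S$. If $S>1$, the same bound follows from $|b|+1\le\sqrt2(1+S)$. ∎

### A Tauberian theorem

We use Wiener's theorem for Beurling algebras (18) in the following form. Let $\Lambda$ be continuous and $O(1+|a|^2)$, and let $w$ be a signed measure with $\int(1+|z|^2)\,d|w|<\infty$. If $\int\Lambda(a+z)w(dz)=0$ for all $a$, then the distributional Fourier transform of $\Lambda$ is supported in the zero set of the Fourier transform of $w$.

**Theorem A.3.** Let $(\eta,\zeta)$ be square integrable vectors, independent of $X$, with $E\eta=0$ and $E(|\eta||\zeta|^2)<\infty$. Suppose that $E\{\eta\exp(i\xi\cdot\zeta)\}$ vanishes identically on no ray from the origin. Suppose also that, for each $\lambda>0$,
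$$E|E(\eta|X+\lambda\sqrt t\zeta)|^2=o(\Gamma(t))\quad\text{as $t\to0$ through peaks.}\tag{A.5}$$
Then $tJ'(t)/J(t)\to0$, and so $J$ is slowly varying.

*Proof.* Fix a sequence of peaks tending to zero and rescale each to $t=1$. All objects now depend on the sequence index. Put $u=u_{1/2}$ and $\omega=\Gamma(1)$. The peak property gives $\|\nabla u\|^2\le\omega$.

Fix $|\alpha|=2$, and let $\beta$ be $m_\alpha$ truncated to $[-1,1]$. By Lemma A.1 and Eq. A.1,
$$\|\beta\,u(\cdot-a)\|\le(C+|a|)\sqrt\omega.\tag{A.6}$$
Define
$$\Lambda(a)=\omega^{-1}\int\beta(y)\{u(y-a)^2-u(y)^2\}\,dy.$$
Then $\Lambda(0)=0$ and $|\nabla\Lambda(a)|\le2(C+|a|)$. Every subsequence therefore has a further subsequence along which $\Lambda$ converges locally uniformly, with a common quadratic bound. We show that each limit $\Lambda_\infty$ is linear.

For fixed $a$ and $\lambda$,
$$\omega E\{\eta\Lambda(a+\lambda\zeta)\}=E\{\eta\,\beta(X+\lambda\zeta+Z/\sqrt2+a)\}.$$
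Condition on $(X+\lambda\zeta,Z)$ and apply Cauchy–Schwarz. By Eq. A.5 and A.6, the right side is $o(\omega)$. Dominated convergence gives $E\{\eta\Lambda_\infty(a+\lambda\zeta)\}=0$ for all $a$ and $\lambda$. By Wiener's theorem and the assumption on rays, the Fourier transform of $\Lambda_\infty$ is supported at the origin. Thus $\Lambda_\infty$ is a polynomial of degree at most two.

Positivity removes the quadratic term. Put
$$T_a=u(\cdot-a)+u(\cdot+a)-2u.$$
Since $u(\cdot+a)\ge0$, we have $u(\cdot-a)+u\le3u+|T_a|$. Factoring the difference of squares in $\Lambda$ gives
$$|\Lambda(a)|\le|a|\,(3C+\omega^{-1/2}\|T_a\|).$$
For a unit vector $\theta$, Plancherel's theorem gives
$$\int_0^\infty\|T_{s\theta}\|^2s^{-3}ds=c\,\|\theta\cdot\nabla u\|^2\le c\,\omega,\qquad c=4\int_0^\infty(1-\cos s)^2s^{-3}ds<\infty.$$
By Fatou's lemma, $\int_1^\infty\Lambda_\infty(s\theta)^2s^{-5}ds<\infty$ for every $\theta$. Hence $\Lambda_\infty$ is linear.

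It follows that, along the whole sequence,
$$\omega^{-1}\int\min(|m_\alpha|,m_\alpha^2)f_1=\omega^{-1}\int\beta D^\alpha f_1=\int\Lambda\,D^\alpha\varphi_*\to0.$$
For $K\ge1$ we have $x^2\le K\min(|x|,x^2)+x^4/K^2$. Lemma A.1 therefore gives $\int m_\alpha^2f_1=o(\omega)$ for every $|\alpha|=2$. Since $H_{ij}=D_iD_jf_1/f_1-\rho_i\rho_j$, Eq. A.2 and A.3 give $J'(1)=o(\omega)$.

On the original scale, $tJ'/J\to0$, that is, $t\Gamma'/\Gamma\to1$, through peaks. By Eq. A.4, every sufficiently small $t$ is then a peak. ∎

### An expansion under condition (b)

Assume (b), and put $u=\sqrt f$ and $\omega=\sigma^2L(1/\sigma)$. Call a family of functions *negligible* if its $L^2$ norm is $o(\sqrt\omega)$.

If $w\ge0$ is bounded and $w(s)=o(s^2)$ at zero, then
$$\int w(\sigma|\xi|)\,\nu(d\xi)=o(\omega).\tag{A.7}$$
To see this, split the integral into three regions. The region $\sigma|\xi|\le\delta$ contributes at most $\omega\sup_{s\le\delta}w(s)/s^2$. The region $\delta<\sigma|\xi|\le K$ contributes at most $C\delta^{-2}\sigma^2\{L(K/\sigma)-L(\delta/\sigma)\}=o(\omega)$. The rest contributes at most $C\omega/K$, by a dyadic decomposition and the bound $L(2R)\le2L(R)$ for large $R$.

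Let $P_R$ be the Fourier projection onto $|\xi|\le R$. Put $\ell=\ell_\sigma=-2\sigma\nabla P_{1/\sigma}u$, so that $\|\ell\|^2=4\omega$, and define $N_z$ by
$$u(\cdot-\sigma z)=u+\tfrac12z\cdot\ell+N_z.\tag{A.8}$$
With $s=\sigma|\xi|$, the Fourier multiplier producing $N_z$ is bounded by $\min(|z|^2s^2,2|z|s)$ for $s\le1$, and by 2 otherwise. By Eq. A.7,
$$\sup_{|z|\le K}\|N_z\|^2=o(\omega),\qquad\|N_z\|^2\le C(1+|z|^2)\omega.\tag{A.9}$$
The left side of Eq. A.8 is nonnegative. Taking $z=\pm Ke_j$, with $e_j$ the coordinate vectors and $K$ large, shows that for every $\delta>0$, $|\ell|\le\delta u$ up to a negligible term.

We need one consequence. Suppose that $0\le A\le C|\ell|$ up to a negligible term, and that $\tilde u\ge0$ with $\tilde u-u$ negligible. Then
$$\min(A,A^2/\tilde u)\ \text{is negligible.}\tag{A.10}$$
Indeed, for each $\delta>0$ we have $A\le\delta\tilde u+N$ with $N\ge0$ negligible. The minimum is then at most $2\delta A+2N$.

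**Lemma A.4.** Assume (b). Let $(g,\zeta)$ be independent of $X$ and have mean zero. The scalar $g$ is fixed, while $\zeta$ may depend on $\sigma$ subject to $|\zeta|\le\zeta^*$. Suppose that $g$ and $\zeta^*$ are square integrable and that
$$E\{g^2\min(1,(s\zeta^*)^4)\}=o(s^2)\quad(s\to0).\tag{A.11}$$
If $\bar u^2$ is the density of $X+\sigma\zeta$, then both
$$\bar u-u\qquad\text{and}\qquad\bar u\,E(g|X+\sigma\zeta=\cdot)-E(g\zeta)\cdot\ell$$
are negligible.

*Proof.* Put $U=u(\cdot-\sigma\zeta)$, so that $\bar u=(EU^2)^{1/2}$. By Eq. A.9 and dominated convergence, $(EN_\zeta^2)^{1/2}$ is negligible. Hence $\tilde u=EU$ differs negligibly from $u$, and $A=\{E(U-u)^2\}^{1/2}$ is at most $C|\ell|$ up to a negligible term. Since $0\le\bar u-\tilde u\le\min(A,A^2/\tilde u)$, the first claim follows from Eq. A.10.

Put $d=U-\bar u$. With the convention $0/0=0$,
$$\bar u\,E(g|X+\sigma\zeta=\cdot)=E(gU^2)/\bar u=E(g\zeta)\cdot\ell+2E(gN_\zeta)+E(gd^2)/\bar u.$$
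The middle term is negligible. For the last, note that $B=(Ed^2)^{1/2}\le2\min(A,\bar u)$, and split according to the size of $U$.

The event $U\le4\bar u$ contributes at most
$$KB^2/\bar u+3B\,\{Eg^21_{|g|>K}\}^{1/2}.$$
The first term is negligible by Eq. A.10. The norm of the second is an arbitrarily small multiple of $\sqrt\omega$ when $K$ is large.

On the event $U>4\bar u$, use $U\le2u+|T_{\sigma\zeta}|$, with $T$ the second difference of the present $u$. It gives $U\le4|u-\bar u|+2|T_{\sigma\zeta}|$. Since $d^2\le U^2$ there, Cauchy–Schwarz bounds the contribution by
$$\big[E\{g^2(4|u-\bar u|+2|T_{\sigma\zeta}|)^2\}\big]^{1/2}.$$
Finally, $\|T_{\sigma z}\|^2\le16\int\min(1,(\sigma|\xi||z|)^4)\,\nu(d\xi)$. The contribution is therefore negligible by Eq. A.11 and A.7. ∎

By dominated convergence, Eq. A.11 holds whenever $E(g\zeta^*)^2<\infty$. It also holds for $g=\varepsilon_j$ and $\zeta^*=|\varepsilon|+|\varepsilon'|$ under (A1). For this, use independence for the part involving $\varepsilon'$, together with
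$$E\{|\varepsilon|^2\min(1,s^4|\varepsilon|^4)\}
=\int_0^{1/s}6s^4x^5P(|\varepsilon|>x)\,dx+\int_{1/s}^\infty2xP(|\varepsilon|>x)\,dx=o(s^2).$$
Consequently, under (b) and (A1), with $\bar u^2$ the density of $\tilde X=X+\sigma\varepsilon'+\sigma\varepsilon$,
$$\bar u\,E(\varepsilon|\tilde X=\cdot)=\ell+\text{negligible}.\tag{A.12}$$

### Equivalence of (a) and (b)

Under (b), Eq. A.12 gives $E|\tilde X-r^*|^2\sim4\sigma^4L(1/\sigma)$. For normal errors the left side equals $\sigma^4J(\sigma^2)$. This proves (a) and Eq. 4.

Now assume (a). We have
$$\partial_su_s=\tfrac14u_s(\mathrm{tr}H+|\rho|^2),\qquad\Delta u_s=u_s(\tfrac12\mathrm{tr}H+\tfrac14|\rho|^2).$$
By Eq. A.2 and A.3, $\|\partial_su_s\|^2+\|\Delta u_s\|^2\le-CJ'(s)$. Integrating over $[t/2,t]$ shows that
$$\|u_t-u_{t/2}\|^2=o(\Gamma(t)),\qquad\|\Delta u_s\|^2=o(J(t)/t)\ \text{ for some }s\in[t/2,t].$$
Since $\Gamma(t/2)/\Gamma(t)\to1/2$, the increments along $t,t/2,t/4,\dots$ are geometrically summable. The limit $u$ is the square root of a density of $G$, and $\|u-u_t\|^2=o(tJ(t))$. With $R=t^{-1/2}$ and $s$ as above,
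$$\|\nabla P_Ru-\nabla u_s\|\le R\|u-u_s\|+R^{-1}\|\Delta u_s\|=o(J(t)^{1/2}).$$
Hence $4L(R)\sim J(t)$, which proves (b).

### Proof of Theorem 4

Let $W$ be independent and uniform on $[-1,1]^p$, and put $\lambda=\sigma/\gamma$. The population version of $\hat\mu$ is $\mu=-B/(3\gamma)$, where
$$B(y)=3E(W|\tilde X+\gamma W=y)$$
is bounded. Set $B(y)=0$ if the window has probability zero.

Apply Lemma A.4 at scale $\gamma$, with $g=W_j$ and $\zeta=W+\lambda(\varepsilon+\varepsilon')$. As $B$ is bounded, the two conclusions of the lemma give $\|Bu-\ell_\gamma\|=o(\gamma L(1/\gamma)^{1/2})$. With $\bar u$ as in Eq. A.12, it follows that $\lambda B\bar u-\lambda\ell_\gamma$ is negligible at scale $\sigma$. Also,
$$\|\ell_\sigma-\lambda\ell_\gamma\|^2=4\sigma^2\{L(1/\sigma)-L(1/\gamma)\}.$$
By Eq. A.12, the predictor $y+3\sigma^2\mu(y)=y-\sigma\lambda B(y)$ has efficiency $L(1/\gamma)/L(1/\sigma)+o(1)$.

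It remains to bound the sampling error. Let $Q$ be the law of $\tilde X$. Conditioning on the number of observations in the window gives
$$E|\hat\mu(y)-\mu(y)|^2\le2p\gamma^{-2}\min\{1,1/(nQ(S_y))\}.$$
A partition into cubes of side $\gamma$ gives $\int_{|y|\le R+1}Q(dy)/Q(S_y)\le C(R/\gamma)^p$. Moreover, $Q(|y|>R+1)\le P(|X|>R)+o(\sigma^2)$. By (A3), $E|\hat\mu(\tilde X)-\mu(\tilde X)|^2=o(J(\sigma^2))$. Together with Eq. 4, this proves Eq. 7. ∎

### Completion of the proof of Theorem 1

Under (A2), put $g=-\nabla\psi(\varepsilon)/\psi(\varepsilon)$. Then
$$Eg=0,\qquad E(g\varepsilon^T)=I,\qquad r_0(\tilde X)-r^*(\tilde X)=\sigma E(\varepsilon-g|\tilde X).$$
Lemma A.4, applied to the coordinates of $g$, and Eq. A.12 show that (b) implies (c). Theorem 4 shows that (a) implies (e). The implications from (c) to (d) and from (e) to (f) follow by considering an error with independent Laplace coordinates, paired in (f) with a normal error.

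Assume (d), and take $\eta=\varepsilon-g$ and $\zeta=\varepsilon$. The moment conditions of Theorem A.3 follow from (A2). Eq. A.5 follows from efficiency and Lemma A.2. If $\chi$ is the characteristic function of $\varepsilon$, then
$$E\{\eta\exp(i\xi\cdot\zeta)\}=-i\{\nabla\chi(\xi)+\xi\chi(\xi)\}.$$
If this vanished on a ray, the corresponding projection would be normal. Theorem A.3 gives (a).

Assume (f), with errors $\varepsilon_1$ and $\varepsilon_2$. Consider the model with error $\varepsilon_1$ and perturbation $\varepsilon_2$, and the model with their roles exchanged. In both, the measurements are distributed as $Y=X+\sigma(\varepsilon_1+\varepsilon_2)$, so the procedure and its data have the same law.

Put $b_k=E(\varepsilon_k|Y)$ and write $\|\cdot\|_Y$ for the root mean square. If both efficiencies are at least $1-\delta^2$, the triangle inequality gives
$$\|b_1-b_2\|_Y\le\delta\,(\|b_1\|_Y+\|b_2\|_Y).\tag{A.13}$$
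Regular efficiency and Jensen's inequality therefore imply
$$\|b_1-b_2\|_Y^2=o(\|b_1\|_Y^2)=o\big(E|E(\varepsilon_1|X+\sigma\varepsilon_1)|^2\big).\tag{A.14}$$
By Lemma A.2, Eq. A.5 holds with $\eta=\varepsilon_1-\varepsilon_2$ and $\zeta=\varepsilon_1+\varepsilon_2$. The required third moments are finite by (A1). The relevant transform is $-i(\chi_2\nabla\chi_1-\chi_1\nabla\chi_2)$. If it vanished on a ray, then $\chi_1=\chi_2$ near the origin on the corresponding line. Theorem A.3 again gives (a). ∎

### Proof of Theorem 2

Sufficiency follows from Theorem 4. For necessity, let $|X|\le c$ and $Y=X+\sigma(Z+\varepsilon)$. The derivation of Eq. A.14 uses only second moments, and gives
$$E|\sigma E(\varepsilon-Z|Y)|^2=o(\sigma^4).$$
Now $\sigma E(\varepsilon-Z|Y)=Y-E(X|Y)-2\sigma E(Z|Y)$, and $|Y-E(X|Y)|\ge c$ on $A=\{|Y|>2c\}$. Splitting at $|Z|^2=1/\sigma$,
$$c^2P(A)\le o(\sigma^4)+8\sigma^2E(|Z|^21_A)\le o(\sigma^4)+8\sigma P(A).$$
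Thus $P(A)=o(\sigma^4)$. Since $P(A)\ge P(\sigma|\varepsilon|>4c)P(\sigma|Z|\le c)$, (A1) follows. ∎

### Proof of Theorem 3

*Step 1: null polynomials.* Expectations refer to $Y=X+\sigma Z$, with $t=\sigma^2$. Put
$$\omega=\Gamma(t/2),\quad b=E(Z|Y),\quad v=\mathrm{cov}(Z|Y),\quad\tau=\mathrm{tr}\,v,\quad\partial_j=\sigma D_j.$$
Note that $\Gamma(t)\le2\omega$. For every polynomial $A$ in the $m_\alpha$, with fixed coefficients,
$$\partial_jm_\alpha=b_jm_\alpha-m_{\alpha+e_j},\qquad\partial_jb_i=(I-v)_{ij},\qquad E\,\partial_jA=E(b_jA).\tag{A.15}$$

Let $\mathcal M$ consist of the polynomials in the $m_\alpha$, $\alpha\ne0$, without constant term. By Lemma A.1, $EA^2=O(\omega)$ for $A\in\mathcal M$. Call such an $A$ *null* if $EA^2=o(\omega)$. Polynomial multiples and derivatives of null polynomials are null, by Cauchy–Schwarz and the identities
$$E(AB)^2=E(A\cdot AB^2),\qquad E(\partial_jA)^2=E\{A(b_j\partial_jA-\partial_j^2A)\}.$$

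For a Gram–Charlier error, put $\bar h=E\{h(Z)|Y\}$ and $c_h=\mathrm{cov}(Z,h(Z)|Y)$. The components of $c_h$ lie in $\mathcal M$. The density of the measurements is $(1+\bar h)f_t$, and the conditional mean of the error is
$$b+c_h/(1+\bar h).\tag{A.16}$$
Its mean square under that density is $O(\omega)$.

*Step 2: consequences of a common efficient predictor.* Since $1+\bar h$ is bounded below, comparison with the normal error gives $E|c_h/(1+\bar h)|^2=o(\omega)$. Pairing this quotient with $c_h(1+\bar h)$ shows that $c_h$ is null.

The admissible $h$ span all Hermite polynomials of degree at least three: add a large-degree term $\sum_jHe_{2N}(z_j)$ and multiply by a small constant. Hence, for $|\alpha|\ge3$,
$$c_{i,\alpha}=m_{\alpha+e_i}+\alpha_im_{\alpha-e_i}-b_im_\alpha$$
is null. By Eq. A.15,
$$v_{ij}m_\alpha=\partial_jc_{i,\alpha}-b_jc_{i,\alpha}+c_{i,\alpha+e_j}.$$
Thus $v_{ij}m_\alpha$ is null for $|\alpha|\ge3$. Multiplying the $c_{k,\alpha}$ with $|\alpha|=3$ by $v_{ij}$ extends this to degree two.

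For any $K$ there is a polynomial $g\ge0$ with $Eg(Z_k)=1$ and $E\{Z_kg(Z_k)\}\ge K$; normalize $(1+Kz/N)^{2N}$ with $N$ large. Expanding $E\{g(\pm Z_k)|Y\}\ge0$ gives
$$|b_k|\le K^{-1}+C_K\sum_{2\le|\alpha|\le2N}|m_\alpha|.$$
Multiplying by $|v_{ij}b_l|$ and letting $K$ grow, we conclude that
$$v_{ij}m_\alpha\ \ (|\alpha|\ge2)\quad\text{and}\quad v_{ij}b_kb_l\quad\text{are null.}\tag{A.17}$$

*Step 3: the dichotomy.* By Eq. A.15 and A.17, all products $v_{ij}(I-v)_{kl}$ and $v_{ij}\partial v_{kl}$ are null. Therefore
$$\partial v_{kl}=\partial\{v_{kl}(1-v_{11})\}+v_{11}\partial v_{kl}+v_{kl}\partial v_{11}$$
is null. Since $tH=v-I$, Eq. A.2 gives
$$t\Gamma'=E\,\mathrm{tr}\{v(I-v)\},\qquad
t^2\Gamma''=E|\partial v|^2-2E\,\mathrm{tr}\{v(I-v)^2\}=o(\Gamma(t/2)).$$

Suppose that peaks $t_0\to0$ as in Eq. A.4 exist. For $t_0\le s\le4t_0$ we have $\Gamma(s/2)\le2\Gamma(t_0)$. Taylor's theorem then gives $\Gamma(4t_0)=\Gamma(t_0)\{-\frac12+o(1)\}<0$, which is impossible. So all small $t$ are peaks, and $\omega\le\sqrt2\,\Gamma(t)$.

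For small $t$, the function $\kappa=t\Gamma'/\Gamma$ therefore lies in $[-\frac12,1]$ and satisfies
$$\frac{d\kappa}{d\log(1/t)}=-\kappa(1-\kappa)+o(1).$$
For each $\delta>0$, it eventually decreases at a definite rate on $[\delta,1-\delta]$ and increases at a definite rate on $[-\frac12,-\delta]$. Hence $\kappa\to1$ or $\kappa\to0$. In the first case $J$ is slowly varying.

Integration by parts, with $\partial v$ null, gives
$$E(b^Tvb)=\kappa\Gamma+o(\Gamma).\tag{A.18}$$
If $\kappa\to0$, Cauchy–Schwarz gives $E(\tau\,b^Tvb)=o(\Gamma)$. Since the entries of $\tau(I-v)$ are null, $E(\tau|b|^2)=o(\Gamma)$. This is Eq. 5.

*Step 4: sufficiency.* If $J$ is slowly varying, take $B$ from the proof of Theorem 4, computed for normal errors with $\gamma=\sigma$. It is bounded and $Bu-\ell$ is negligible. By Lemma A.4 and Eq. A.12, $y-\sigma B(y)$ is efficient for all errors satisfying (A1).

If $G$ is clustered, Cauchy–Schwarz shows that $\tau b_j$ is null. If $A\in\mathcal M$ and $\tau A$ is null, so is $\tau^2\partial A=\tau\partial(\tau A)-(\partial\tau)\tau A$. Pairing this with $\partial A$ shows that $\tau\partial A$ is null. By induction in Eq. A.15, $\tau A$ is null for all $A\in\mathcal M$.

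As $|v_{ij}|\le\tau$, Eq. A.17 holds and Step 3 applies. In particular $\omega=O(\Gamma)$. Eq. A.18 gives $\kappa\to0$, so $tJ(t)$ is slowly varying.

Finally, write $c_h=v_{11}c_h+(1-v_{11})c_h$. The first term is null. So is the second, because $|c_h|^2\le\tau E\{h(Z)^2|Y\}$ and $\tau(1-v_{11})$ is null. Also $E\{|b|^2(1+\bar h)\}\ge\Gamma\inf(1+h)$. By Eq. A.16, $y-\sigma b(y)$ is efficient for every Gram–Charlier error. ∎

### Gamma populations with $a<2$

The tail of $\nu$ gives $\|u(\cdot-x)-u\|^2\le C|x|^a$. The proof of Lemma A.1, with $u$ in place of $u_{1/2}$ and $\varphi$ in place of $\varphi_*$, then gives $\Gamma(\sigma^2)\le C\sigma^a$.

In Eq. A.13 take $\varepsilon_1=Z$, so that $\|b_1\|_Y^2\le C\sigma^a$. Let $\varepsilon_2$ equal $\pm M$ with probability $1/(2M^2)$ each, and zero otherwise. For fixed $x$,
$$P(X+\sigma Z<\sigma x)\sim c_a\sigma^aE(x-Z)_+^a.$$
For large fixed $M$ and small $\sigma$, the event $A=\{Y<-M\sigma/2\}$ therefore satisfies
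$$P(A)\le C\sigma^aM^{a-2},\qquad|E(\varepsilon_21_A)|\ge C^{-1}\sigma^aM^{a-1},$$
with $C$ independent of $M$. Hence $\|b_2\|_Y^2\ge\{E(\varepsilon_21_A)\}^2/P(A)\ge C^{-3}M^a\sigma^a$. As $M$ increases, Eq. A.13 forces $\delta$ to approach at least one. The efficiency that can be guaranteed in both models thus falls below any given positive number. ∎
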